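# When Does an Airline Network Decompose? A Spectral Criterion and an Approximation Scheme for Choice-Based Schedule Design and Fleet Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for airline schedule design and fleet assignment cut the flight network into small subnetworks and split the fares of the products that are cut. Their error bound is useful only when little revenue is cut, which fails at a connecting hub. We identify a condition under which cutting is harmless. Consider a partition into $K$ subnetworks of bounded size in which each market involves at most two subnetworks, and let $R$ bound the potential revenue and the operating cost of a subnetwork. We define an index of the matrix of shared demand, computable by semidefinite programming. When the index is small, the choice-based revenue of every schedule is within $\varepsilon KR$ of a max–min of few decomposed models, even if all revenue is cut. For every demand matrix, a converse shows that a small index is necessary under worst-case fares.

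The decomposition gives a randomized approximation scheme with additive error $\varepsilon KR$. Suppose that the numbers of hubs and fleet types are fixed, flight durations are bounded below, all flights are optional, and shared demand is at most $\kappa$ times its gravity prediction. The scheme then returns a feasible schedule in time $2^{O(\kappa)}$ times a polynomial. This is polynomial for $\kappa=O(\log K)$. Under the randomized exponential time hypothesis, no polynomial-time scheme exists for $\kappa=(\log K)^{1+\delta}$ with $\delta>0$.

*Key words:* Airline, Schedule Design, Fleet Assignment, Passenger Choice, Decomposition, Approximation Scheme

---

## 1. Introduction

A hub carrier cannot value its flights one at a time. An inbound flight feeds dozens of outbound flights and competes with other inbound flights for their seats. When it is removed, some of its passengers move to other itineraries. The choice-based schedule design and fleet assignment model (CSD-FAM) captures these effects. It selects flights, assigns a fleet type to each, and evaluates revenue with a linear program derived from a passenger choice model. The model has proved very difficult to solve (Wang et al. 2014, Wei et al. 2020).

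Yan, Barnhart and Vaze (2022) approach it by decomposition. They partition the flights into subnetworks, divide each shared fare among the subnetworks involved, and replace revenue by a sum of local revenues. Their Proposition 3 bounds the error by the potential revenue of the products that must be removed to make the subnetworks independent. At a hub, this forces a choice between a large error and a large subnetwork. In their domestic instance with 815 flights, the largest subnetwork keeps between 532 and 661 flights.

This leaves two questions. Which dependencies are weak enough to permit decomposition? Can CSD-FAM be solved to near-optimality when almost every pair of subnetworks shares passengers? We answer both for partitions into subnetworks of bounded size in which each market involves at most two subnetworks. The main example is a hub network with one subnetwork per spoke.

Our starting point is that a spoke may exchange passengers with every other spoke and still be affected by them only through a few aggregate quantities. Once these quantities are forecast, each spoke can be valued on its own. The contributions are as follows.

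- *A decomposition theorem.* We define an index $\mu_d$ of the matrix of demand shared between subnetworks. If $\mu_d$ is small, revenue is uniformly close to a max–min of at most $2^{\varepsilon d}$ decomposed models (Theorem 1). Fares, attractiveness values and capacities are arbitrary, and the amount of revenue cut plays no role.
- *A converse for every demand matrix.* If $\mu_d$ is bounded away from zero, then for some fares exponentially many models in $d$ are needed (Theorem 2). The index therefore characterizes when boundedly many models suffice for a given partition (Corollary 1).
- *An approximation scheme.* Fix the numbers of hubs and fleet types and a lower bound on flight duration. If $\mu_d$ is small, we compute a schedule with small additive profit loss in time $2^{O(d)}$ times a polynomial (Theorem 3). It satisfies every constraint of CSD-FAM when all flights are optional. With mandatory flights, the aircraft constraints may be violated by a lower-order amount. To our knowledge, this is the first approximation scheme for the model.
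- *A nearly sharp computational threshold.* The scheme is polynomial when shared demand exceeds its gravity prediction by at most a logarithmic factor (Corollary 2). Under the randomized exponential time hypothesis, no larger power of the logarithm can be allowed (Theorem 4).

Section 2 reviews related work and Section 3 states the model. Section 4 presents the decomposition and its converse. Section 5 gives the algorithm, Section 6 gives its computational limits, and Section 7 concludes. Proofs and auxiliary lemmas are in the appendix.

## 2. Related Literature

**Fleet Assignment and Schedule Design.** Hane et al. (1995) formulated fleet assignment on time-space networks with revenue attributed to individual flights. Gu et al. (1994) established its NP-hardness. Jacobs et al. (2008) incorporated network revenue through a Benders-type iteration, and Barnhart et al. (2009) introduced subnetworks and composite variables. Gallego et al. (2015) developed the sales-based linear program, which Wang et al. (2014) and Wei et al. (2020) embedded in planning models. Petropoulos et al. (2023) survey the area.

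Yan et al. (2022) is the closest work, and we use its model and its composite variables. The methods above provide bounds on the instance at hand. They do not guarantee a prescribed error in polynomial time.

**Approximation on Dense and Low-Rank Graphs.** Approximation schemes are known for constraint satisfaction problems on dense graphs (Arora et al. 1999, Frieze and Kannan 1999). They are also known on graphs with few large eigenvalues (Barak et al. 2011, Guruswami and Sinop 2011, Oveis Gharan and Trevisan 2015). We borrow the enumeration of a low-dimensional subspace from this literature (Kolla 2011). Our index is a version of the local-to-global correlation condition of Barak et al. (2011). Lemma 2 adapts their tensoring argument, which Anderson et al. (2025) use to compare the spectra of a graph and its label-extended graph. Theorem 4 uses a standard blow-up construction; see Fotakis et al. (2016) for related trade-offs.

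These results concern sums of terms that each involve a few decisions. Airline revenue is the value of a linear program in which all markets compete for seats, so they do not apply directly. We bridge the difference with smoothed bid prices, using the smoothing of Nesterov (2005). Approximation by few linear functions is also related to gradient complexity in probability (Chatterjee and Dembo 2016, Eldan 2018). The max–min representation of revenue, its converse, and the scheme under aircraft constraints are the contributions of this paper.

## 3. Choice-Based Schedule Design and Fleet Assignment

We use the daily model of Yan et al. (2022). Each flight leg $l$ is mandatory or optional. There are $F$ fleet types, and type $f$ has $n_f$ aircraft with $\mathrm{CAP}_f$ seats each. The binary variable $x_{l,f}$ assigns a compatible type $f$ to leg $l$, at cost $c_{l,f}\ge0$. A *schedule* $x$ gives each mandatory leg one type and each optional leg at most one. Its cost is $c(x)$, and its capacities are $\mathrm{cap}_l(x)=\sum_f \mathrm{CAP}_f\,x_{l,f}$.

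We write the aircraft constraints without ground variables. For airport $\alpha$ and type $f$, list the departures and arrivals in time order, starting at the count time. Arrival times include the turn time, and each leg with its turn lasts less than a day. Let $D_{\alpha f\tau}(x)$ be departures minus arrivals among the first $\tau\ge0$ events. Let $D_{\alpha f}(x)$ be this difference over the whole day. With $T_F(f)$ the set of legs that cross the count time, $x$ is *feasible* if

$$
D_{\alpha f}(x)=0\quad\forall \alpha,f,\qquad
\nu_f(x):=\sum_{l\in T_F(f)}x_{l,f}+\sum_\alpha\max_\tau D_{\alpha f\tau}(x)\le n_f\quad\forall f. \tag{1}
$$

These are the usual flow balance and availability constraints, since $\max_\tau D_{\alpha f\tau}(x)$ is the smallest ground stock that suffices at the count time.

Market $m$ has demand $\Lambda_m$, outside attractiveness $w_m>0$, and its own product set $\mathcal P(m)$. Product $p$ has fare $h_p\ge0$, attractiveness $w_p>0$ and shadow attractiveness $\tilde w_p\in[0,w_p]$. We set $\delta_{l,p}=1$ if $p$ uses leg $l$, and $\delta_{l,p}=0$ otherwise. Revenue is

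$$
r(x)=\max_{s\ge0}\Big\{\sum_p h_ps_p:\ \sum_p\delta_{l,p}s_p\le \mathrm{cap}_l(x)\ \ \forall l,\ \text{ and (3) holds for all } m\Big\}, \tag{2}
$$

where the choice constraints of market $m$ are

$$
\sum_{p\in\mathcal P(m)}\frac{w_p-\tilde w_p}{w_p}s_p+\frac{w_m+\sum_{p\in\mathcal P(m)}\tilde w_p}{w_m}s_m=\Lambda_m,
\qquad \frac{s_p}{w_p}\le\frac{s_m}{w_m}\quad\forall p\in\mathcal P(m). \tag{3}
$$

CSD-FAM maximizes $r(x)-c(x)$ over feasible schedules. We denote its optimal value by $V$.

**Assumption 1.** *The legs are partitioned into $K$ subnetworks of at most $k$ legs each. The products of any one market use legs from at most two subnetworks.*

For example, let subnetwork $i$ contain all flights between spoke $i$ and the hubs. The market from spoke $i$ to spoke $j$ then involves two subnetworks, however many one-stop itineraries and fare classes it offers. Markets that violate the assumption can be removed, which changes $r$ by at most their potential revenue.

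The restriction $x^i$ of a schedule to subnetwork $i$ is its *plan*. Let $\bar\Lambda$ bound the total demand of the markets that involve any one subnetwork. Let $\bar h$ bound all fares, and choose it large enough that no plan costs more than

$$R=\bar h\bar\Lambda .$$

All errors are measured against $KR$. When spokes and fares are of comparable sizes and the airline serves a constant share of demand, $KR$ is a constant multiple of its revenue.

The *demand matrix* $G$ has zero diagonal. For $i\ne j$, the entry $G_{ij}$ is the total demand of the markets involving both $i$ and $j$, divided by $\bar\Lambda$. Thus $G$ is symmetric and nonnegative, with row sums at most one.

## 4. A Max–Min Decomposition

### 4.1. Decomposed Models

Fare splitting produces a sum of local revenues. The following example shows that its bound can be poor on the simplest hub network.

**Example 1.** One hub serves an even number $K$ of spokes. Each spoke has one optional inbound leg and one optional outbound leg, and all inbound legs arrive before any outbound leg leaves. Each pair of spokes has one connecting product with fare 1 that sells $1/(2K)$ seats when available. There are $K/2$ aircraft, with ample seats and zero costs.

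At most $K/2$ spokes can be served, so $V=(K-2)/16$. Under any fare split among the spokes, the local revenues of operating them add up to $(K-1)/4$. The decomposed problem selects the best half and reports at least $(K-1)/8$. Every fare split therefore overestimates the optimum by a factor of more than two.

Revenue in this example depends only on the number of spokes served. This suggests using several decomposed models, one for each value of the relevant aggregates.

**Definition 1.** A *decomposed model* is a function $g(x)=g_0+\sum_{i=1}^K g_i(x^i)$, where $g_0$ is a constant and each $g_i$ takes values in $[0,kR]$. An *$N$-fold decomposition* is an array $(g_{\theta\eta})$ of at most $N$ decomposed models. Its *value* at $x$ is

$$\hat r(x)=\max_\theta\min_\eta g_{\theta\eta}(x).$$

The revenue function given by a fare split is a 1-fold decomposition.

### 4.2. The Dependency Index

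**Definition 2.** For an integer $1\le d\le K$, let

$$
\mu_d(G)=\max\Big\{\frac1K\sum_{i,j}G_{ij}X_{ij}:\ 0\preceq X\preceq \frac Kd I,\ \ X_{ii}\le1\ \ \forall i\Big\}. \tag{4}
$$

Think of $X$ as the covariance matrix of a random change to the schedule. The objective measures agreement between subnetworks that share passengers. The constraint $X\preceq (K/d)I$ forces a change of full size to spread over at least $d$ independent directions. The index is therefore large when many independent local patterns matter. It lies in $[0,1]$ and is nonincreasing in $d$.

Let $P_i=\sum_jG_{ij}$. The *gravity factor* $\kappa$ is the smallest number such that

$$G_{ij}\le\kappa\,\frac{P_iP_j}{\sum_{l}P_l}\qquad\forall i,j,$$

with $\kappa=0$ if $G=0$. In Example 1, $\kappa=K/(K-1)$. More generally, $\kappa$ is bounded when demand is proportional to the product of city sizes up to bounded factors and no city holds more than half of the total size.

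**Proposition 1.** *The index has the following properties.*

*(a) It equals the minimum of $\operatorname{tr}Y/K+\operatorname{tr}Z/d$ over diagonal $Y\succeq0$ and $Z\succeq0$ with $G\preceq Y+Z$.*

*(b) If at most $t$ eigenvalues of $G$ exceed $\tau\ge0$, then $\mu_d(G)\le\tau+t/d$.*

*(c) $\mu_d(G)\le\sqrt{\kappa/d}$.*

Part (c) covers gravity demand. Part (b) also covers sparse demand matrices that are good expanders.

### 4.3. Approximation Analysis

Our first theorem says that a small index is sufficient.

**Theorem 1.** *For every $k$ and $\varepsilon\in(0,1/2]$ there is $\mu_0(k,\varepsilon)=(\varepsilon/k)^{O(k)}>0$ with the following property. If Assumption 1 holds and $\mu_d(G)\le\mu_0(k,\varepsilon)$, then there is an $N$-fold decomposition with $N\le2^{\varepsilon d}$ such that*

$$|r(x)-\hat r(x)|\le\varepsilon KR\qquad\text{for every schedule }x.$$

*For fixed $k$ and $\varepsilon$, it can be computed in time $2^{O(d)}$ times a polynomial in the input size.*

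The models have a direct interpretation. The parameter $\theta$ forecasts the traffic and revenue that each subnetwork would receive from the others, for each choice of its own bid prices. The parameter $\eta$ charges a subnetwork for the effect of its bid prices on the others. Given both, each subnetwork chooses its bid prices alone. The minimum over $\eta$ penalizes inconsistent forecasts, and the maximum over $\theta$ selects the best consistent one.

The bound holds for all schedules, feasible or not. It therefore remains valid when crew, maintenance or gate constraints are added.

The second theorem says that the condition is necessary for each individual demand matrix.

**Theorem 2.** *Let $G$ be any symmetric nonnegative $K\times K$ matrix with zero diagonal and row sums at most one. Let $1\le d\le K$ and $k\ge2$. There is an instance with demand matrix $G$, one hub, one fleet type, two legs per subnetwork and multinomial logit choice, for which every $N$-fold decomposition satisfies*

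$$
\max_{x\text{ feasible}}|r(x)-\hat r(x)|\ \ge\ \left(\frac{\mu_d(G)}{101}-k\sqrt{\frac{\ln 2N}{d}}\right)KR .
$$

In particular, an error below $\mu_d(G)KR/202$ requires $\ln 2N\ge d\,\mu_d(G)^2/(202k)^2$. The exponential dependence on $d$ in Theorem 1 is thus unavoidable. Together, the theorems give a characterization.

**Corollary 1.** *Fix $k\ge2$, and let $G_1,G_2,\dots$ be demand matrices whose orders $K_n$ tend to infinity. The following are equivalent.*

*(i) $\lim_{d\to\infty}\limsup_{n\to\infty}\mu_d(G_n)=0$.*

*(ii) For every $\varepsilon>0$ there is an $N$ such that, for all large $n$, every instance satisfying Assumption 1 with demand matrix $G_n$ has an $N$-fold decomposition with error at most $\varepsilon K_nR$ on all feasible schedules.*

## 5. Solution Approach

Theorem 1 handles the passengers. To handle the aircraft, we use the hub structure.

**Assumption 2.** *There are $A\ge1$ airports called hubs. At every other airport, all arriving and departing legs belong to one subnetwork. Each leg, including its turn, lasts at least $1/Q$ of a day.*

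### 5.1. Algorithm Overview

Let $\mathcal X^i$ be the set of plans of subnetwork $i$ that balance every fleet type at its non-hub airports. It has at most $(F+1)^k$ members. For $\chi\in\mathcal X^i$, let $\nu_f^i(\chi)$ be the part of $\nu_f$ in (1) that comes from the plan's legs crossing the count time and from its non-hub airports.

We introduce a composite variable $\omega_{i\chi}$ for each plan. The functions $g_{\theta\eta}$, $c$, $D_{\alpha f\tau}$ and $D_{\alpha f}$ are sums over subnetworks, so they extend linearly to $\omega$. For each $\theta$, consider the linear program

$$
\begin{aligned}
(\mathrm{LP}_\theta)\qquad\max\ \ &\min_\eta g_{\theta\eta}(\omega)-c(\omega)\\
\text{s.t.}\ \ &\sum_{\chi\in\mathcal X^i}\omega_{i\chi}=1\quad\forall i,\qquad\omega\ge0,\\
&D_{\alpha f}(\omega)=0\quad\forall f,\ \forall\text{ hubs }\alpha,\\
&\sum_{i,\chi}\nu_f^i(\chi)\,\omega_{i\chi}+\sum_{\text{hubs }\alpha}\max_\tau D_{\alpha f\tau}(\omega)\le n_f\quad\forall f.
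\end{aligned}
$$

Put $\Delta=2k\sqrt{K\ln(kFK)}$. If $K$ is below a constant depending on $k,F,A,Q$ and $\varepsilon$, we enumerate all schedules. Otherwise we proceed as follows.

**Step 1.** Compute the decomposition of Theorem 1 with accuracy $\varepsilon'=\varepsilon^2/(16k^2)$.

**Step 2.** Solve every $(\mathrm{LP}_\theta)$ and keep a solution $\omega$ of largest value $\bar V$.

**Step 3.** Independently for each $i$, draw a plan with probabilities $\omega_{i\chi}$. If some legs are mandatory, return this schedule.

**Step 4.** Independently for each subnetwork and each type $f$, cancel all of the subnetwork's type-$f$ legs with probability $p_f=\min\{1,\,3kA^2\Delta/n_f\}$. Take $p_f=1$ if $n_f=0$.

**Step 5.** While some type is unbalanced, cancel a simple path of its legs from a hub with excess departures to a hub with excess arrivals.

### 5.2. Performance Guarantee

**Theorem 3.** *Fix $k,F,A,Q$ and $\varepsilon\in(0,1/2]$. Consider a feasible instance satisfying Assumptions 1 and 2, and an integer $d\le K$ with $\mu_d(G)\le\mu_0(k,\varepsilon')$. The algorithm runs in time $2^{O(d)}$ times a polynomial in the input size. With probability at least $2/3$, it returns a schedule $x$ with*

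$$r(x)-c(x)\ge V-\varepsilon KR$$

*and the following properties.*

*(a) If all legs are optional, $x$ is feasible.*

*(b) In general, $x$ covers every mandatory leg and is balanced at every non-hub airport. It violates each hub balance constraint and each availability constraint by $O(\sqrt{K\log K})$.*

The algorithm also certifies its result: $\bar V+\varepsilon'KR$ is an upper bound on $V$, and on success it exceeds the returned profit by at most $\varepsilon KR$. With a single hub, balance at the hub is automatic, so part (b) requires only additional aircraft.

**Corollary 2.** *Fix $k,F,A,Q$ and $\varepsilon\in(0,1/2]$. Under Assumptions 1 and 2, the guarantees of Theorem 3 can be achieved on every feasible instance in time $2^{O(\kappa)}$ times a polynomial. The running time is polynomial when $\kappa=O(\log K)$.*

## 6. Computational Limits

One might hope that it suffices for each pair of subnetworks to share a tiny amount of demand. The next theorem rules this out. The randomized exponential time hypothesis (rETH) states that 3-SAT on $n$ variables has no bounded-error randomized algorithm running in time $2^{o(n)}$.

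**Theorem 4.** *Assume rETH. There is $\varepsilon_0>0$ such that, for every $\delta>0$, no randomized polynomial-time algorithm finds a feasible schedule of profit at least $V-\varepsilon_0KR$, with probability at least $2/3$, on all instances with $\kappa\le(\log K)^{1+\delta}$. This holds even under Assumptions 1 and 2 with one hub, one fleet type, two optional legs per subnetwork, and ample seats and aircraft.*

In these instances, each pair of subnetworks shares at most a $(\log K)^{1+\delta}/K$ fraction of $\bar\Lambda$. The difficulty comes entirely from passenger substitution.

## 7. Concluding Remarks and Future Directions

For bounded subnetworks and markets that involve at most two of them, the spectrum of shared demand determines whether revenue can be decomposed for all fares. A hub with gravity demand decomposes even though every spoke depends on every other. With few hubs and fleet types, this leads to a provably near-optimal schedule in polynomial time.

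The results have limits. The error is additive, so it gives a relative profit guarantee only when $V$ is a constant fraction of $KR$. The constants are far too large for direct implementation, and we report no experiments. Revenue is the deterministic value (2). The converse concerns a given partition and worst-case fares.

Three questions seem natural. The first is whether $\mu_0$ can be made polynomial in $\varepsilon/k$. The second is to find the corresponding index for markets that involve three or more subnetworks, as double connections often do. The third is whether a few forecasts $\theta$, generated adaptively, capture most of the benefit on airline data.

---

## Appendix A: Proofs of Technical Results

We scale passengers and money so that $\bar\Lambda=\bar h=R=1$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Every matrix $M$ with $0\le M\le G$ entrywise has row and column sums at most one, so $\|M\|\le1$.

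*Proof of Proposition 1.* Part (a) is semidefinite programming duality. The point $X=I/2$ is strictly feasible in (4), so the values agree and the minimum is attained.

For (b), take $Y=\tau I$ and let $Z$ project onto the eigenvectors with eigenvalue above $\tau$. All eigenvalues are at most one, so $G\preceq Y+Z$.

For (c), since $P_i\le1$,

$$\|G\|_F^2\le\frac{\kappa}{\sum_lP_l}\sum_{i,j}G_{ij}P_iP_j\le\kappa .$$

A feasible $X$ satisfies $\|X\|_F^2\le\|X\|\operatorname{tr}X\le K^2/d$. The Cauchy–Schwarz inequality gives the claim. $\square$

### A.1. Revenue as a Maximum over Bid Prices

Pad each subnetwork to exactly $k$ legs with unused legs of zero capacity. For a set $e$ of one or two subnetworks, collect the markets that involve exactly the subnetworks in $e$. Let $\lambda_e$ be their total demand, and ignore sets with $\lambda_e=0$. Then $\sum_{e\ni i}\lambda_e\le1$ for each $i$, and $\sum_e\lambda_e\le K$.

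Let $S_e$ be the polytope of product sales in these markets that can be completed to a nonnegative solution of (3). Lowering a product's sales can only raise the value of $s_m$ determined by (3). Hence $S_e$ contains zero and is closed under lowering sales. The inequalities in (3) give

$$\sum_p\frac{\tilde w_p}{w_p}s_p\le\frac{\sum_p\tilde w_p}{w_m}s_m,$$

so the equation in (3) implies $\sum_{p\in\mathcal P(m)}s_p\le\Lambda_m$.

For $s\in S_e$, let $\rho_e(s)$ be the revenue and $u_e(s)$ the vector of seats used. The vector $u_e(s)$ is supported on at most $2k$ legs. Its entries and $\rho_e(s)$ all lie in $[0,\lambda_e]$.

Fix $\gamma\in(0,1)$, and set

$$\beta=\frac{\gamma}{2k},\qquad \frac1\delta=\Big\lceil \frac{6k^3}{\gamma^2}\Big\rceil,\qquad \mathcal B=\{0,\delta,2\delta,\dots,1\}^k,\qquad q=|\mathcal B|.$$

For a vector $\pi$ of bid prices on the legs, define

$$
\varphi_e(\pi)=\max_{s\in S_e}\Big\{\rho_e(s)-\langle\pi,u_e(s)\rangle-\frac{\beta}{2\lambda_e}\|u_e(s)\|^2\Big\}. \tag{5}
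$$

After maximizing over $s$ for fixed $u_e$, the objective is strongly concave in $u_e$ with modulus $\beta/\lambda_e$. All maximizers therefore have the same seat usage $u_e[\pi]$, and hence the same revenue $\rho_e[\pi]$. Both depend only on the prices in the subnetworks of $e$. By the standard properties of conjugates of strongly convex functions, $\nabla\varphi_e=-u_e[\pi]$, and $u_e[\pi]$ is $(\lambda_e/\beta)$-Lipschitz in those prices.

Put $v(\pi)=\sum_eu_e[\pi]-\mathrm{cap}(x)$ and

$$\Phi(x,\pi)=\sum_e\rho_e[\pi]-\sum_l v_l(\pi)^+ .$$

**Lemma 1.** *For every schedule $x$, we have $r(x)-\gamma K\le\max_{\pi\in\mathcal B^K}\Phi(x,\pi)\le r(x)$.*

*Proof.* Start from maximizers of (5) and remove the excess passengers from each overloaded leg in turn. The result is feasible in (2), and each removed passenger paid at most 1. This proves the upper bound.

For the lower bound, let $\mathcal D(\pi)=\langle\pi,\mathrm{cap}(x)\rangle+\sum_e\varphi_e(\pi)$. The quadratic term in (5) is at most $\beta k\lambda_e$. Substituting an optimal solution of (2) gives $\mathcal D(\pi)\ge r(x)-\beta kK$ for all $\pi\ge0$. Dropping the quadratic terms at the maximizers of (5) gives

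$$
r(x)-\frac{\gamma K}{2}\le\mathcal D(\pi)\le\Phi(x,\pi)+\sum_l\big(v_l(\pi)^+-\pi_lv_l(\pi)\big). \tag{6}
$$

Let $\pi^*$ minimize $\mathcal D$ over the unit cube, and put $v^*=v(\pi^*)$. Since $\nabla\mathcal D=-v$, we have $\pi_l^*=1$ when $v_l^*>0$, and $\pi_l^*=0$ when $v_l^*<0$.

Round $\pi^*$ down to $\pi\in\mathcal B^K$. This leaves the values 0 and 1 unchanged, so $(v_l^*)^+-\pi_lv_l^*=0$ for every $l$. The map $y\mapsto y^+-\pi_ly$ is 1-Lipschitz. For a leg $l$ of subnetwork $i$,

$$|v_l(\pi)-v_l^*|\le\sum_{e\ni i}\frac{\lambda_e}{\beta}\sqrt{2k}\,\delta\le\frac{\sqrt{2k}\,\delta}{\beta}.$$

The last sum in (6) is therefore at most $kK\sqrt{2k}\,\delta/\beta\le\gamma K/2$. $\square$

### A.2. Matrices Dominated by Demand

**Lemma 2.** *Let $\sigma\in(0,1)$ and suppose $\mu:=\mu_d(G)\le\sigma^3/8$. For every matrix $M$ with $0\le M\le G$ entrywise, there is a matrix $M_0$ of rank at most $4\mu d/\sigma^2$ with $\|M_0\|\le1$ and*

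$$\|(M-M_0)z\|_1\le2\sigma K\qquad\forall z\in[0,1]^K.$$

*Proof.* Take optimal $Y,Z$ in Proposition 1(a), so that $\operatorname{tr}Y\le\mu K$ and $\operatorname{tr}Z\le\mu d$. Call $i$ *exceptional* if $Y_{ii}>\sigma^2/4$. There are at most $4\mu K/\sigma^2\le\sigma K/2$ exceptional indices.

Let $M'$ be $M$ with the exceptional rows and columns set to zero. Let $M_0$ be the part of the singular value decomposition of $M'$ with singular values above $\sigma$. Then $\|M_0\|\le1$. The entries removed from $M$ sum to at most $\sigma K$, and $\|(M'-M_0)z\|_1\le\sqrt K\,\sigma\|z\|\le\sigma K$. This proves the error bound.

Let $t$ be the rank of $M_0$, and assume $t\ge1$. Arrange its left and right singular vectors as the columns of two $K\times t$ matrices, with rows $a_i$ and $b_i$. These rows vanish at exceptional indices. They satisfy $\sum_ia_ia_i^\top=\sum_ib_ib_i^\top=I_t$.

Define $\hat a_i=a_i\otimes a_i/\|a_i\|$, with $\hat a_i=0$ if $a_i=0$, and define $\hat b_i$ likewise. Then $\langle\hat a_i,\hat b_j\rangle\|a_i\|\|b_j\|=\langle a_i,b_j\rangle^2$. We have

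$$\sigma t\le\sum_{i,j}M'_{ij}\langle a_i,b_j\rangle\le\sum_{i,j}G_{ij}|\langle a_i,b_j\rangle|.$$

By Cauchy–Schwarz and $\|G\|\le1$,

$$
(\sigma t)^2\le\Big(\sum_{i,j}G_{ij}\|a_i\|\|b_j\|\Big)\Big(\sum_{i,j}G_{ij}\langle\hat a_i,\hat b_j\rangle\Big)\le t\sum_{i,j}G_{ij}\langle\hat a_i,\hat b_j\rangle. \tag{7}
$$

The matrix with rows $\hat a_i$ has squared Frobenius norm $t$. Its operator norm is at most one, because for every $t\times t$ matrix $H$,

$$\sum_{i:\,a_i\ne0}\frac{(a_i^\top Ha_i)^2}{\|a_i\|^2}\le\sum_i\|Ha_i\|^2=\|H\|_F^2 .$$

The same holds for the rows $\hat b_i$. The matrix $W$ with rows $\hat a_i+\hat b_i$ thus has $\|W\|_F^2\le4t$ and $\|W\|^2\le4$, and its exceptional rows are zero.

All inner products among the vectors $\hat a_i,\hat b_j$ are nonnegative, as are the entries of $G$. Hence (7) yields

$$2\sigma^2t\le\langle G,WW^\top\rangle\le\langle Y+Z,WW^\top\rangle\le\frac{\sigma^2}{4}\cdot4t+4\mu d .$$

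So $t\le4\mu d/\sigma^2$. $\square$

### A.3. The Decomposition and Its Converse

*Proof of Theorem 1.* Apply Section A.1 with $\gamma=\varepsilon/3$, and set

$$J=(k+1)q^2,\qquad \sigma=\frac{\gamma}{2J},\qquad \mu_0=\frac{\sigma^4}{8},\qquad L=\sqrt{JK}.$$

Since $q=(k/\varepsilon)^{O(k)}$, the threshold $\mu_0$ has the stated form.

*Step 1: interactions are linear in the price indicators.* For $a,b\in\mathcal B$ and $c\in\{0,\dots,k\}$, define a $K\times K$ matrix $M^{abc}$ as follows. Give subnetwork $i$ the prices $a$ and subnetwork $j\ne i$ the prices $b$. Let $M^{ab0}_{ij}$ be half of $\rho_{\{i,j\}}[\pi]$. For $c\ge1$, let $M^{abc}_{ij}$ be the entry of $u_{\{i,j\}}[\pi]$ for the $c$-th leg of $i$. Diagonal entries, and entries of pairs without demand, are zero. Then $0\le M^{abc}\le G$.

Assemble these $J$ blocks into a matrix $M$ with rows $(i,a,c)$ and columns $(j,b)$. Let

$$\mathcal Z=\Big\{z\ge0:\ \sum_bz_{jb}=1\ \ \forall j\Big\}.$$

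The integral points of $\mathcal Z$ encode the price profiles $\pi\in\mathcal B^K$. For $\psi\in\mathbb R^{k+1}$, define

$$
\Psi_i(x^i,a,\psi)=\rho_{\{i\}}[a]+\psi_0-\sum_{c=1}^k\Big(\min\{u_{\{i\}}[a]_c+\psi_c,\,1\}-\mathrm{cap}_c(x^i)\Big)^+ .
$$

Here $\mathrm{cap}_c(x^i)$ is the capacity of the $c$-th leg of $i$. The terms indexed by $\{i\}$ are zero if $\lambda_{\{i\}}=0$.

The function $\Psi_i$ is 1-Lipschitz in each coordinate of $\psi$. Changing $x^i$ changes it by at most $k$. The true load on any leg is at most one, so if $z$ encodes $\pi$, then

$$
\Phi(x,\pi)=\sum_i\Psi_i\big(x^i,\pi_i,(Mz)_{i\pi_i\cdot}\big). \tag{8}
$$

*Step 2: a small set of forecasts.* Apply Lemma 2 to each block, and assemble the results into $M_0$. Let $T$ be the sum of the block ranks. Then

$$
T\le\frac{4J\mu_0d}{\sigma^2}=\frac{\gamma^2d}{8J},\qquad \operatorname{rank}M_0\le T,\qquad\|M_0\|_F^2\le T,\qquad \|M_0\|\le\sqrt J. \tag{9}
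$$

For every $z\in\mathcal Z$, we have $\|(M-M_0)z\|_1\le2J\sigma K=\gamma K$ and $\|M_0z\|\le L$.

Let $\Omega$ be the ball of radius $L$ about zero in the column space of $M_0$. We choose a set $\mathcal N\subset\Omega$ that comes within distance $\gamma K/(2L)$ of every point of $\Omega$. If $M_0=0$, take $\mathcal N=\{0\}$. Otherwise take the points of $\Omega$ on a cubic lattice of spacing $\gamma K/(2L\sqrt{\operatorname{rank}M_0})$. Rounding coordinates toward zero shows that this set has the required property.

The unit ball in dimension $n$ has volume at most $(2\pi e/n)^{n/2}$. A volume comparison therefore gives

$$|\mathcal N|\le\big(5(1+2J/\gamma)\big)^T\le(15J/\gamma)^T.$$

By (9) and the inequality $\log_2y\le y/2$ for $y\ge4$, we obtain $|\mathcal N|^2\le2^{\varepsilon d}$.

*Step 3: penalizing inconsistent forecasts.* For $\theta\in\mathcal N$ and $z\in\mathcal Z$, put

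$$
H_\theta(x,z)=\sum_{i,a}z_{ia}\Psi_i(x^i,a,\theta_{ia\cdot})-L\|M_0z-\theta\| .
$$

Suppose $z$ is integral and encodes $\pi$. The first sum and (8) use the same $(k+1)K\le L^2$ coordinates of $\theta$ and of $Mz$, respectively. They differ by at most $\gamma K+L\|M_0z-\theta\|$. Consequently,

$$
\Phi(x,\pi)-\gamma K-2L\|M_0z-\theta\|\le H_\theta(x,z)\le\Phi(x,\pi)+\gamma K. \tag{10}
$$

Choose the best $\pi$ in Lemma 1 and the point $\theta\in\mathcal N$ nearest to $M_0z$. Then

$$\max_{\theta\in\mathcal N}\max_{z\in\mathcal Z}H_\theta(x,z)\ge r(x)-3\gamma K. \tag{11}$$

For fractional $z$, draw an integral $\hat z$ with mean $z$, independently across subnetworks. Its covariance matrix is at most $I$, so $\mathbb E\|M_0(\hat z-z)\|^2\le\|M_0\|_F^2\le T$. Lemma 1, (9), (10) and $d\le K$ give

$$
H_\theta(x,z)\le\mathbb E H_\theta(x,\hat z)+L\sqrt T\le r(x)+2\gamma K. \tag{12}
$$

*Step 4: exchanging maximum and minimum.* The vector $M_0z-\theta$ lies in the column space of $M_0$. Thus $L\|M_0z-\theta\|=\max_{\eta\in\Omega}\langle\eta,M_0z-\theta\rangle$. The minimax theorem gives

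$$\max_{z\in\mathcal Z}H_\theta(x,z)=\min_{\eta\in\Omega}g_{\theta\eta}(x),$$

where

$$
g_{\theta\eta}(x)=\langle\eta,\theta\rangle+\sum_{i=1}^K\max_{a\in\mathcal B}\Big\{\Psi_i(x^i,a,\theta_{ia\cdot})-(M_0^\top\eta)_{ia}\Big\}.
$$

The $i$-th summand depends only on $x^i$ and varies by at most $k$. After moving its minimum into the constant term, $g_{\theta\eta}$ is a decomposed model.

Since $\|M_0z-\theta\|\le2L$, the function $g_{\theta\eta}(x)$ is $2L$-Lipschitz in $\eta$. Restricting $\eta$ to $\mathcal N$ raises the minimum by at most $\gamma K$. With (11) and (12), this gives

$$\Big|\max_{\theta\in\mathcal N}\min_{\eta\in\mathcal N}g_{\theta\eta}(x)-r(x)\Big|\le3\gamma K=\varepsilon K.$$

The construction solves one semidefinite program, polynomially many convex quadratic programs, and $J$ singular value problems. It then tabulates $|\mathcal N|^2$ models. We have used exact values for readability. Carrying out the construction for $\varepsilon/2$ and halving $\mu_0$ leaves enough slack for inverse-polynomial numerical errors. $\square$

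*Proof of Theorem 2.* Let $X$ be optimal in (4). Use the legs of Example 1, with $K$ aircraft, ample seats and zero costs. A feasible schedule operates either both legs of a spoke or neither. We encode it by $z\in\{-1,1\}^K$, and every such vector is feasible.

For $i<j$, create a market of demand $G_{ij}$ with one connecting product from $i$ to $j$. Set $w_p=w_m=1$ and $\tilde w_p=0$. The fare is 1 if $X_{ij}>0$ and 0 otherwise. Then

$$r(z)=\frac18\sum_{i<j:\,X_{ij}>0}G_{ij}(1+z_i)(1+z_j).$$

We compare two distributions of $z$. Under the first, the signs are independent and uniform. Under the second, $z_i=\operatorname{sign}(\xi_i+\zeta_i)$. Here $\xi\sim N(0,X/2)$, and the variables $\zeta_i\sim N(0,1-X_{ii}/2)$ are independent of each other and of $\xi$. Each sign is uniform under both distributions.

The Gaussian sign formula, as used by Goemans and Williamson (1995), gives $\mathbb E_2z_iz_j=(2/\pi)\arcsin(X_{ij}/2)$ for $i\ne j$. This is at least $X_{ij}/\pi$ when $X_{ij}>0$. Hence

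$$
\mathbb E_2r-\mathbb E_1r\ge\frac{\langle G,X\rangle}{16\pi}=\frac{\mu_d(G)K}{16\pi}. \tag{13}
$$

On feasible schedules, a decomposed model has the form $\bar g+\sum_ib_iz_i$ with $|b_i|\le k/2$. Its mean is $\bar g$ under both distributions. We show that it is concentrated.

Under the second distribution, the signs are independent given $\xi$. The conditional mean of $z_i$ is a $(2/\sqrt\pi)$-Lipschitz function of $\xi_i$, because $\zeta_i$ has variance at least $1/2$. Write $\xi=(X/2)^{1/2}\xi'$ with $\xi'$ standard normal. Since $\|X\|\le K/d$, the conditional mean of $\sum_ib_iz_i$ is a function of $\xi'$ with squared Lipschitz constant at most $(2/\pi)\|b\|^2K/d$.

Apply Hoeffding's lemma conditionally on $\xi$, followed by Gaussian concentration (Boucheron et al. 2013, Lemma 2.2 and Theorem 5.5). For every real $y$,

$$
\mathbb E_2\exp\Big(y\sum_ib_iz_i\Big)\le\exp\Big(\frac{y^2\|b\|^2}{2}\Big(1+\frac{2K}{\pi d}\Big)\Big)\le\exp\Big(\frac{y^2}{2}\cdot\frac{k^2K^2}{2d}\Big).
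$$

Hoeffding's lemma alone gives the same bound under the first distribution. For any $N$ models, the subgaussian maximal inequality now yields

$$\mathbb E\max_{\theta,\eta}|g_{\theta\eta}-\bar g_{\theta\eta}|\le kK\sqrt{\frac{\ln 2N}{d}}$$

under either distribution.

A max–min changes by no more than the largest change in its entries. Both $\mathbb E_1\hat r$ and $\mathbb E_2\hat r$ are therefore within this distance of the same number, $\max_\theta\min_\eta\bar g_{\theta\eta}$. Comparing with (13),

$$2\max_z|r(z)-\hat r(z)|\ge\frac{\mu_d(G)K}{16\pi}-2kK\sqrt{\frac{\ln 2N}{d}}.$$

The claim follows from $32\pi<101$. $\square$

*Proof of Corollary 1.* Assume (i), and take $\varepsilon\le1/2$. Choose $d$ with $\limsup_n\mu_d(G_n)<\mu_0(k,\varepsilon)$. Theorem 1 gives (ii) with $N=\lceil2^{\varepsilon d}\rceil$.

Conversely, (ii) and Theorem 2 give

$$\limsup_n\mu_d(G_n)\le101\Big(\varepsilon+k\sqrt{\ln(2N)/d}\Big)$$

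for every $d$. Let $d\to\infty$ and then $\varepsilon\to0$. $\square$

### A.4. The Algorithm

*Proof of Theorem 3.* There are at most $N\le2^{\varepsilon'd}$ linear programs, each of size polynomial in $N$ and the input. This gives the running time. We may assume that $K$ is large, since small instances are solved by enumeration.

An optimal schedule is feasible in every $(\mathrm{LP}_\theta)$. By Theorem 1,

$$\bar V\ge V-\varepsilon'K. \tag{14}$$

*Profit after Step 3.* Let $\hat x$ be the sampled schedule and $\theta$ the index selected in Step 2. Each $g_{\theta\eta}(\hat x)$ is a sum of $K$ independent terms of range at most $k$, and its mean is $g_{\theta\eta}(\omega)$. By Hoeffding's inequality, it falls more than $\varepsilon K/4$ below its mean with probability at most

$$e^{-\varepsilon^2K/(8k^2)}=e^{-2\varepsilon'K}.$$

There are at most $e^{\varepsilon'K}$ values of $\eta$. Similarly, $c(\hat x)$ exceeds its mean by more than $\varepsilon K/4$ with probability at most $e^{-\varepsilon^2K/8}$. So with probability $1-o(1)$,

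$$
r(\hat x)-c(\hat x)\ge\min_\eta g_{\theta\eta}(\hat x)-\varepsilon'K-c(\hat x)\ge\bar V-\varepsilon'K-\frac{\varepsilon K}{2}. \tag{15}
$$

*Aircraft after Step 3.* Consider the quantities $D_{\alpha f\tau}$ at the hubs and the $F$ sums $\sum_i\nu_f^i(\hat x^i)$. At most $3kFK$ of them are nonconstant. Each is a sum of $K$ independent terms of range at most $2k$. Each deviates from its mean by more than $\Delta$ with probability at most $2(kFK)^{-2}$. With probability $1-o(1)$, none does, and then

$$|D_{\alpha f}(\hat x)|\le\Delta\ \text{ at every hub},\qquad\nu_f(\hat x)\le n_f+(A+1)\Delta .$$

Every sampled plan covers its mandatory legs and is balanced at its non-hub airports. Together with (14), (15) and $2\varepsilon'\le\varepsilon/8$, this proves the theorem when some legs are mandatory.

*Step 4.* Suppose now that all legs are optional, and let $\tilde x$ be the schedule after Step 4. Its plans are still independent and balanced at non-hub airports. The means of the type-$f$ quantities above are multiplied by $1-p_f$. The same argument shows that, with probability $1-o(1)$,

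$$
|D_{\alpha f}(\tilde x)|\le\Delta\ \text{ at every hub},\qquad\nu_f(\tilde x)\le(1-p_f)n_f+(A+1)\Delta. \tag{16}
$$

Let $\bar x=\mathbb E\hat x$. By convexity of the maxima in (1), $\bar x$ satisfies (1), so it is a fractional circulation using at most $n_f$ aircraft of type $f$. Each leg takes at least $1/Q$ aircraft-days. Hence $\sum_l\bar x_{l,f}\le Qn_f$.

The expected number of subnetworks altered in Step 4 is therefore at most

$$\sum_fp_fQn_f\le3kA^2FQ\Delta .$$

By Markov's inequality, the actual number is at most ten times this bound with probability at least $0.9$.

*Step 5.* Fix a type $f$, and view its operated legs as a directed multigraph on the airports. Only hubs can be unbalanced. Flow decomposition provides the required simple path whenever an imbalance remains.

Each cancellation reduces the total excess of departures by one, so at most $A\Delta$ paths are cancelled. Consecutive legs that meet at a non-hub airport belong to the same subnetwork. A simple path visits each hub at most once, and therefore has at most $kA$ legs. In total, at most $kA^2\Delta$ legs of type $f$ are cancelled.

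Cancelling a leg raises $\nu_f$ by at most one, since only the maximum at its arrival airport can increase. If $p_f<1$, then (16) shows that the final schedule $x$ satisfies

$$\nu_f(x)\le n_f-3kA^2\Delta+(A+1)\Delta+kA^2\Delta\le n_f .$$

If $p_f=1$, no leg of type $f$ is operated. The final schedule is balanced by construction, so it is feasible.

*Final profit.* Steps 4 and 5 alter $O(\Delta)$ subnetworks and do not increase cost. Altering one subnetwork lowers revenue by at most one, because we can set sales to zero in all markets that involve it. For large $K$, the total loss is at most $3\varepsilon K/8$. By (14) and (15),

$$r(x)-c(x)\ge\bar V+\varepsilon'K-\varepsilon K\ge V-\varepsilon K .$$

All the events used hold together with probability at least $0.9-o(1)\ge2/3$. $\square$

*Proof of Corollary 2.* Put $d=\max\{1,\lceil\kappa/\mu_0(k,\varepsilon')^2\rceil\}$. If $d\le K$, apply Proposition 1(c) and Theorem 3. Otherwise $K=O(\kappa)$, and we enumerate the at most $(F+1)^{kK}=2^{O(\kappa)}$ schedules. $\square$

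### A.5. Hardness

*Proof of Theorem 4.* We use the following known consequence of rETH. There are constants $d_0$ and $\gamma_0>0$ such that, for every $\delta'>0$, no randomized algorithm running in time $2^{O(n^{1-\delta'})}$ estimates within $\gamma_0n$ the maximum cut of every $n$-vertex graph of maximum degree at most $d_0$. This combines the sparsification lemma (Impagliazzo et al. 2001), the quasi-linear PCP theorem (Dinur 2007), and the linear-size reductions of Papadimitriou and Yannakakis (1991).

Take such a graph, without isolated vertices, and let $C$ be its maximum cut. Replace each vertex by $b$ spokes, so that $K=nb$. Each spoke has one optional round trip from the hub, with legs of a common fixed duration. Seats and aircraft are ample.

For spokes $i,j$ that copy adjacent vertices, create a market with demand $G_{ij}=1/(d_0b)$. It has two products, the outbound legs to $i$ and to $j$. Both have fare 1, attractiveness 1 and shadow attractiveness 0, and the outside attractiveness is 1. The market earns $G_{ij}/2$ when one product is available and $2G_{ij}/3$ when both are.

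Let the round trip to $i$ cost $P_i/3$, and let $y_i\in\{0,1\}$ indicate that it is flown. The profit is

$$
\sum_{i<j}G_{ij}\Big(\frac{y_i+y_j}{2}-\frac{y_iy_j}{3}-\frac{y_i+y_j}{3}\Big)=\frac16\sum_{i<j}G_{ij}\,\mathbf 1[y_i\ne y_j].
$$

This is multilinear in the fractions of each vertex's copies that are served. Some optimum therefore treats all copies of a vertex alike, and

$$V=\frac{KC}{6d_0n}.$$

A feasible schedule within $\varepsilon_0K$ of optimal estimates $C$ within $6d_0\varepsilon_0n$. Set $\varepsilon_0=\gamma_0/(6d_0)$.

Since $1/d_0\le P_i\le1$, we have $\kappa\le d_0n$. Given $\delta>0$, choose $\delta'>0$ with $(1-\delta')(1+\delta)>1$, and put $b=2^{\lceil n^{1-\delta'}\rceil}$. For large $n$, we then have $\kappa\le(\log K)^{1+\delta}$. The instance has size polynomial in $K$. A polynomial-time algorithm would estimate $C$ within $\gamma_0n$ in time $2^{O(n^{1-\delta'})}$, contradicting rETH. $\square$
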